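# HALF-INTEGRALITY AND VALID INEQUALITIES FOR NON-SUBMODULAR OPTIMIZATION WITH INDICATOR VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lifted polymatroid inequalities describe the convex hull of an epigraph with indicator variables when projecting out the continuous variables leaves submodular set functions. We extend the method to the functions $f(y)=G(y,-y)$, where $G$ is continuous, convex and submodular, and $y$ ranges over a box containing the origin. This class gives rise to NP-hard problems. It contains every diagonally dominant convex quadratic, with any sign pattern and any condition number. For each such $f$ we obtain a half-integral relaxation, and we prove that doubling its indicator variables (truncated at one) maps it into the convex hull. The factor 2 is optimal for the class under the Unique Games Conjecture, and it drops to 1 when $f$ is submodular up to sign changes. For quadratics within an integer spectral factor $k$ of an H-matrix, we obtain the factor $2k$. Finally, assuming P $\neq$ NP, we determine which finite families of convex quadratic terms admit constant-factor approximation algorithms.

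## 1. INTRODUCTION

A function $h$ on a lattice is submodular if
$$h(p\vee q)+h(p\wedge q)\le h(p)+h(q)\qquad\text{for all }p,q.$$
Gómez [11] used this property to convexify epigraphs with indicator variables. His main theorem concerns the set function obtained by minimizing over the continuous variables. If that function is submodular for a given linear objective, then a relaxation by lifted polymatroid inequalities has an integral optimal solution. If this holds for all objectives, and the nonlinear function is convex, then the inequalities give the convex hull. The hypothesis is restrictive. For a positive definite quadratic, it excludes every positive off-diagonal entry when the variables are nonnegative, and every nonzero off-diagonal entry when they are free.

Liu et al. [22] give a formulation for Stieltjes matrices that is exact when the linear term has one sign. Han and Gómez [14] reduce convex submodular problems with signed variables to submodular set function minimization. Without submodularity, convex hulls are known for two variables [15], rank one [4] and structured matrices [8]. A general description exists in terms of a polytope with exponentially many vertices [28]. Diagonally dominant matrices are usually split into small pieces that are convexified separately [3, 10, 15], and we know of no constant-factor guarantee for these relaxations. Guarantees for sparse approximation algorithms, such as [5], grow with the condition number.

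We show that the inequalities keep a constant-factor guarantee well beyond the submodular case. Our main result, Theorem 1, treats convex functions of the continuous variables of the form $G(y,-y)$ with $G$ convex and submodular. It replaces integrality by half-integrality, and loses a factor 2 in the indicator variables and nothing in the nonlinear term. Section 3 identifies the quadratics in this class, gives cases of exactness, and extends the guarantee to other quadratics. Section 4 gives matching hardness results.

Several ingredients come from earlier work. The lifting argument is that of [11], see also [4, 25], and splitting a variable by sign is due to [14]. Doubling variables to obtain half-integrality and persistency is classical for variables with finitely many values [13, 16, 17, 19, 20, 23]. For diagonally dominant linear systems it appears in [12]. Our contribution is to carry this idea to convex hulls with continuous variables, where convexity gives a rounding with no loss in the nonlinear term.

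**Notation** Let $N=\{1,\dots,n\}$. We write $\operatorname{conv}$ for the closed convex hull, $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $[\,\cdot\,]$ for the truth value of a condition. A prime denotes transposition. On vectors, $\vee$, $\wedge$ and $|\cdot|$ act componentwise.

## 2. VALID INEQUALITIES

Let $Y=Y_1\times\dots\times Y_n$, where each $Y_i$ is a closed interval, possibly unbounded, that contains $0$. For $f:Y\to\mathbb R$, consider
$$X=\{(x,y,t)\in\{0,1\}^N\times Y\times\mathbb R:\ f(y)\le t,\ \ y_i(1-x_i)=0\ \ \forall i\in N\}.$$
Setting a coordinate $x_i$ to one is an affine map of $X$ into itself. Hence
$$(x,y,t)\in\operatorname{conv}(X),\ \ x\le\hat x\le\mathbf 1\quad\Longrightarrow\quad(\hat x,y,t)\in\operatorname{conv}(X).\tag{1}$$
For $\lambda\ge1$, a convex set $R\subseteq[0,1]^N\times\mathbb R^N\times\mathbb R$ is a *$\lambda$-relaxation* if it contains $\operatorname{conv}(X)$ and
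$$(x,y,t)\in R\quad\Longrightarrow\quad(\lambda x\wedge\mathbf 1,\,y,\,t)\in\operatorname{conv}(X).$$
The only 1-relaxation is $\operatorname{conv}(X)$.

We first restate the lifting argument for a lattice of sets. Let $E$ be a finite partially ordered set, let $\mathcal L$ be the family of its down-closed subsets, and let
$$Z=\{z\in[0,1]^E: z_e\ge z_{\tilde e}\text{ whenever }e\le\tilde e\}.$$
A permutation $\nu$ of $E$ is *admissible* if every set $E^\nu_j=\{\nu_1,\dots,\nu_j\}$ belongs to $\mathcal L$. For each $S\in\mathcal L$, let $T_S\subseteq\mathbb R^N\times\mathbb R$ be nonempty and closed under increasing the last coordinate. Put
$$g_\alpha(S)=\inf\{\alpha'y+t:(y,t)\in T_S\},\qquad B=\{\alpha: g_\alpha(S)>-\infty\ \ \forall S\in\mathcal L\}.$$
For $\alpha\in B$ and admissible $\nu$, let $\pi^\nu_j(\alpha)=g_\alpha(E^\nu_j)-g_\alpha(E^\nu_{j-1})$. The lifted polymatroid inequality is
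$$-\alpha'y+g_\alpha(\emptyset)+\sum_{j=1}^{|E|}\pi^\nu_j(\alpha)\,z_{\nu_j}\le t.\tag{2}$$
Let $\phi(z,y)$ be the supremum of the left-hand side over all such $\alpha$ and $\nu$.

**Proposition 1.** *If $B\ne\emptyset$ and $g_\alpha$ is submodular on $\mathcal L$ for all $\alpha\in B$, then*
$$\operatorname{conv}\{(\mathbf 1_S,y,t):S\in\mathcal L,\ (y,t)\in T_S\}=\{(z,y,t):z\in Z,\ \phi(z,y)\le t\}.$$

*Proof.* Call the left-hand set $C$. If $\nu_j\in S$, then submodularity applied to $S\cap E^\nu_j$ and $E^\nu_{j-1}$ gives
$$g_\alpha(S\cap E^\nu_j)-g_\alpha(S\cap E^\nu_{j-1})\ge\pi^\nu_j(\alpha).$$
Summing over these $j$ and using $\alpha'y+t\ge g_\alpha(S)$ shows that (2) is valid for $C$. This is the usual greedy argument [9].

Conversely, suppose that $(\bar z,\bar y,\bar t)$ belongs to the right-hand set and violates an inequality $a'z+b'y+ct\ge\gamma$ that is valid for $C$. Then $c\ge0$. After adding a small multiple of an inequality (2) and rescaling, we may assume $c=1$. Thus $g_b(S)\ge\gamma-a'\mathbf 1_S$ for all $S\in\mathcal L$, and $b\in B$.

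Choose an admissible $\nu$ that sorts $\bar z$ in nonincreasing order. Then $\bar z$ is a convex combination $\sum_{j\ge0}\mu_j\mathbf 1_{E^\nu_j}$, and (2) gives
$$b'\bar y+\bar t\ge\sum_j\mu_j\,g_b(E^\nu_j)\ge\gamma-a'\bar z,$$
a contradiction. $\square$

For $E=N$ with no order relations, Proposition 1 gives the convex hull result of [11]. We apply it with a larger set $E$.

**Definition 1.** A *cover* of $f$ is a continuous, convex and submodular function $G:Y\times(-Y)\to\mathbb R$ such that $f(y)=G(y,-y)$ for all $y\in Y$.

Given a cover, define on $Y\times Y$ the function
$$F(u,v)=\tfrac12G(u,-v)+\tfrac12G(v,-u).$$
We order pairs of vectors by $(u,v)\sqsubseteq(\tilde u,\tilde v)$ if $u\le\tilde u$ and $v\ge\tilde v$. The join is then $(u\vee\tilde u,v\wedge\tilde v)$ and the meet is $(u\wedge\tilde u,v\vee\tilde v)$. Exchanging $u$ and $v$ reverses this order, so both terms of $F$ are submodular for it. Moreover, $F$ is convex and
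$$F(u,v)=F(v,u),\qquad F(y,y)=f(y),\qquad F(u,v)\ge f\Big(\frac{u+v}2\Big).\tag{3}$$
The last relation follows from the first two and convexity.

For $\sigma\in\{-1,0,1\}^N$, let
$$Y_\sigma=\{y\in Y:\ \sigma_iy_i\ge0\text{ for all }i,\ \ y_i=0\text{ if }\sigma_i=0\}.$$
A *state* is a pair $(\sigma,\tau)$ of such sign vectors. Let $E=N\times\{1,2,3,4\}$, with the relations $(i,1)<(i,2)$ and $(i,3)<(i,4)$. The encoding
$$(z_{i1},z_{i2},z_{i3},z_{i4})=\big([\sigma_i\ge0],\,[\sigma_i=1],\,[\tau_i\le0],\,[\tau_i=-1]\big)$$
is a lattice isomorphism from the states, ordered by $\sqsubseteq$, onto $\mathcal L$. Take
$$T_{\sigma,\tau}=\Big\{\Big(\frac{u+v}2,\,t\Big):\ u\in Y_\sigma,\ v\in Y_\tau,\ F(u,v)\le t\Big\},$$
so that
$$g_\alpha(\sigma,\tau)=\inf\Big\{\tfrac12\alpha'(u+v)+F(u,v):\ u\in Y_\sigma,\ v\in Y_\tau\Big\}.\tag{4}$$
Problem (4) is convex. By (3), $B$ is the set of $\alpha$ for which $\alpha'y+f(y)$ is bounded below on $Y$. It is nonempty, because the convex function $f$ has an affine minorant.

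**Proposition 2.** *For every $\alpha\in B$, the function $g_\alpha$ in (4) is submodular.*

*Proof.* Let $u\in Y_\sigma$ and $\tilde u\in Y_{\tilde\sigma}$. If $\sigma_i<\tilde\sigma_i$, then $u_i\le0\le\tilde u_i$. It follows that $u\vee\tilde u\in Y_{\sigma\vee\tilde\sigma}$ and $u\wedge\tilde u\in Y_{\sigma\wedge\tilde\sigma}$, and likewise for the second component.

Hence the join and meet of feasible points of (4) for two states are feasible for the join and meet of the states. The objective of (4) is submodular, so taking infima proves the claim, as in [27]. $\square$

For $x^+,x^-\in\mathbb R^N$, let $z(x^+,x^-)$ have the blocks $(1-x_i^-,\,x_i^+,\,1-x_i^+,\,x_i^-)$. Our relaxation is
$$R=\big\{(x,y,t):\ \exists\,x^+,x^-\ge0\ \text{ with }\ x=x^++x^-\le\mathbf 1,\ \ \phi(z(x^+,x^-),y)\le t\big\}.\tag{5}$$

**Theorem 1.** *Suppose that $f$ has a cover.*

*(i) The set $R$ equals $\operatorname{conv}(\tilde X)$, where*
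$$\tilde X=\Big\{\Big(\frac{|\sigma|+|\tau|}2,\,y,\,t\Big):\ (\sigma,\tau)\text{ is a state},\ (y,t)\in T_{\sigma,\tau}\Big\}.$$

*(ii) For all $a\in\mathbb R^N$ and $b\in B$,*
$$\inf_{(x,y,t)\in R}\ a'x+b'y+t\ =\ \min_{(\sigma,\tau)}\ \tfrac12a'(|\sigma|+|\tau|)+g_b(\sigma,\tau),\tag{6}$$
*and the right-hand side is a submodular minimization problem. If the infima (4) are attained for $\alpha=b$, then the left-hand side has an optimal solution with $x\in\{0,\frac12,1\}^N$.*

*(iii) The set $R$ is a 2-relaxation.*

*Proof.* (i) Let $C$ be the convex hull in Proposition 1. By Proposition 2, it is described by $z\in Z$ and $\phi(z,y)\le t$. Consider the affine map $L(z,y,t)=(x,y,t)$ given by
$$x_i=1-\tfrac12(z_{i1}+z_{i3})+\tfrac12(z_{i2}+z_{i4}).$$
It sends the points that generate $C$ onto $\tilde X$. Since $Z$ is compact, $L(C)$ is closed. Thus $L(C)=\operatorname{conv}(\tilde X)$.

Exchanging $\sigma$ and $\tau$ acts on each block of $z$ by
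$$(z_{i1},z_{i2},z_{i3},z_{i4})\mapsto(1-z_{i4},\,1-z_{i3},\,1-z_{i2},\,1-z_{i1}).$$
This affine involution preserves $C$, because $F$ is symmetric. It also preserves the value of $L$. Averaging a point of $C$ with its image therefore gives a point of $C$ with the same value of $L$ and with $z=z(x^+,x^-)$ for some $x^+,x^-$.

For such a vector, $z\in Z$ means $x^+,x^-\ge0$ and $x^++x^-\le\mathbf 1$, and $L$ returns $x=x^++x^-$. Hence $L(C)=R$.

(ii) By (i), the infimum may be taken over $\tilde X$. This gives (6) and the half-integral solution. The first term on the right of (6) is separable, so the objective is submodular by Proposition 2.

(iii) Taking $\sigma=\tau$ and $u=v$ shows that $X\subseteq\tilde X$. Hence $\operatorname{conv}(X)\subseteq R$.

Now let $(x,y,t)\in\tilde X$ arise from $(\sigma,\tau,u,v)$. Then $2x\wedge\mathbf 1=|\sigma|\vee|\tau|$, and $y=(u+v)/2$ vanishes wherever this vector does. By (3), $f(y)\le t$. Thus $(2x\wedge\mathbf 1,y,t)\in X$.

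The map $x\mapsto2x\wedge\mathbf 1$ is componentwise concave. By (1), the required implication therefore extends to convex combinations of points of $\tilde X$. By continuity, it extends to their limits. $\square$

The infima (4) are attained if $Y$ is bounded, or if $F$ is quadratic and $\alpha\in B$.

**Corollary 1.** *Suppose that $f$ has a cover, $a\ge0$, $b\in B$, and the infima (4) are attained for $\alpha=b$. By solving polynomially many problems (4), one can find $(x,y,f(y))\in X$ such that*
$$a'x+b'y+f(y)\le2a'x^*+b'y^*+f(y^*)\qquad\text{for all }(x^*,y^*,t^*)\in X.$$
*In particular, this is a 2-approximation whenever $b'y+f(y)\ge0$ on $Y$.*

*Proof.* A submodular function on the down-closed sets of a given partial order can be minimized with polynomially many evaluations [26, Section 49.3]. Solve (6) with $2a$ in place of $a$, and return $x=|\sigma|\vee|\tau|$ and $y=(u+v)/2$. By (3), the cost of this point is at most the value of (6). That value is at most the right-hand side above, since $X\subseteq R$. $\square$

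The relaxation also locates an exact optimum. For $a\ge0$, minimizing $a'x+b'y+t$ over $X$ amounts to minimizing
$$\theta(y)=\omega(y)+f(y),\qquad\text{where}\quad\omega(y)=b'y+\sum_{i\in N}a_i[y_i\ne0].$$

**Theorem 2.** *Suppose that $f$ has a cover, $a\ge0$ and $b\in B$. Let $(\sigma,\tau)$ be optimal in (6), and let $(u,v)$ attain $g_b(\sigma,\tau)$. Then projecting any $y\in Y$ onto the box $[u\wedge v,\,u\vee v]$ does not increase $\theta$. In particular, this box contains a minimizer of $\theta$.*

*Proof.* The function $\Phi(p,q)=\frac12\omega(p)+\frac12\omega(q)+F(p,q)$ is symmetric and submodular, and $\Phi(y,y)=\theta(y)$. Since $a\ge0$, it is minimized by $(u,v)$, and hence also by $(v,u)$. The minimizers of a submodular function form a lattice. So, with $l=u\wedge v$ and $h=u\vee v$, both $(l,h)$ and $(h,l)$ minimize $\Phi$.

By submodularity, taking the join or the meet with a minimizer never increases $\Phi$. The join of $(y,y)$ with $(l,h)$ is $(y\vee l,\,y\wedge h)$. The meet of this point with $(h,l)$ is $(\hat y,\hat y)$, where $\hat y$ is the projection of $y$. Thus $\theta(\hat y)\le\theta(y)$. Finally, $\theta$ is lower semicontinuous and the box is compact. $\square$

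One may therefore simultaneously fix $x_i=0$ wherever $u_i=v_i=0$, fix $x_i=1$ wherever $u_iv_i>0$, and impose finite bounds on all continuous variables.

## 3. SPECIAL CASES

Section 3.1 gives a case in which $R$ is the convex hull, together with a rule for constructing covers. Section 3.2 determines which quadratics have a cover. Section 3.3 extends the guarantee to quadratics that have none.

**3.1. Submodular functions up to sign changes, and their sums.** Let $f$ be continuous and convex. Suppose that $f$ becomes submodular after the variables in some set $J\subseteq N$ are negated. A cover is $G(p,q)=f(w)$, where $w_i=p_i$ for $i\notin J$ and $w_i=-q_i$ for $i\in J$.

**Proposition 3.** *For this cover, $R=\operatorname{conv}(X)$.*

*Proof.* We have $F(u,v)=\frac12f(w)+\frac12f(\tilde w)$, where $w$ and $\tilde w$ are obtained from $u$ and $v$ by exchanging their entries in $J$. Make the same exchange in $|\sigma|$ and $|\tau|$. This writes each point of $\tilde X$ as the midpoint of two points of $X$, and Theorem 1(i) applies. $\square$

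No sign condition on the variables is needed. Proposition 3 is the convex hull counterpart of the algorithm in [14].

A sum of covers is a cover of the sum. Hence Theorem 1 applies to any sum of such functions, *with a different set $J$ for each term*. For instance, if $\psi:\mathbb R\to\mathbb R$ is convex, then $\psi(c_1y_i+c_2y_j)$ is submodular when $c_1c_2\le0$, and becomes so after one sign change otherwise. Theorem 1 therefore covers
$$f(y)=\sum_r\psi_r(c_r'y)$$
for arbitrary convex $\psi_r:\mathbb R\to\mathbb R$ and vectors $c_r$ with at most two nonzero entries. This includes all sums of the bivariate quadratic and conic quadratic functions in [11], with correlations of either sign.

**3.2. Quadratic functions with H-matrices.** Let $f(y)=y'Qy$ with $Q$ symmetric. The comparison matrix $M(Q)$ has diagonal entries $Q_{ii}$ and off-diagonal entries $-|Q_{ij}|$. We call $Q$ an *H-matrix* if $M(Q)\succeq0$. Since
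$$y'Qy\ge|y|'M(Q)|y|\qquad\text{and}\qquad y'M(Q)y\ge|y|'M(Q)|y|,$$
H-matrices are positive semidefinite, and it suffices to check $d'M(Q)d\ge0$ for $d\ge0$. For fixed $d\ge0$ this expression is concave in $Q$, so H-matrices form a closed convex cone. The cone contains all diagonally dominant matrices with nonnegative diagonal; see [7].

**Proposition 4.** *Suppose that $Y$ has nonempty interior. Then $y'Qy$ has a cover if and only if $Q$ is an H-matrix. In that case, with $M=M(Q)$, one may take*
$$F(u,v)=\tfrac14(u+v)'Q(u+v)+\tfrac14(u-v)'M(u-v).\tag{7}$$

*Proof.* If $Q$ is an H-matrix, then (7) is convex and symmetric, and $F(y,y)=y'Qy$. Moreover,
$$4F(u,v)=u'(Q+M)u+v'(Q+M)v+2u'(Q-M)v.$$
The off-diagonal entries of $Q+M$ are nonpositive, and all entries of $Q-M$ are nonnegative. Hence $G(p,q)=F(p,-q)$ is a cover. This direction holds for every $Y$.

Conversely, let $F$ come from a cover. Convolve $F$, on an open box inside its domain, with a nonnegative smooth kernel of small support that is invariant under exchanging $u$ and $v$. The result $F_\varepsilon$ is smooth, convex, symmetric and submodular. At a point $(y,y)$ its Hessian has the form
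$$\begin{pmatrix}H_1&H_2\\H_2&H_1\end{pmatrix},$$
with symmetric blocks. Convexity gives $H_1-H_2\succeq0$. Submodularity shows that $H_1$ is nonpositive off the diagonal and that $H_2$ is entrywise nonnegative. Therefore $M(H_1+H_2)\ge H_1-H_2$ entrywise.

It follows that the Hessian $2(H_1+H_2)$ of $y\mapsto F_\varepsilon(y,y)$ is an H-matrix. So is its average against a fixed smooth density of compact support. As the kernel shrinks, $F_\varepsilon(y,y)\to y'Qy$ locally uniformly. Integration by parts shows that the average converges to $2Q$. $\square$

For rational H-matrices and rational data, (4) is a convex quadratic program, which can be solved exactly in polynomial time [21]. Hence problem (6), the solution in Corollary 1 and the box in Theorem 2 are all computable in polynomial time.

Call $Q$ *balanced* if there is $s\in\{-1,1\}^N$ with $s_is_jQ_{ij}\le0$ for all $i\ne j$. For a balanced $Q\succeq0$, we have $M(Q)=\operatorname{Diag}(s)\,Q\operatorname{Diag}(s)$. Then (7) is the function $F$ of Section 3.1, and $R=\operatorname{conv}(X)$. The converse also holds, in the following form.

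**Proposition 5.** *Let $M(Q)\succ0$ and $Y\supseteq\mathbb R^N_+$. The relaxation given by (7) equals $\operatorname{conv}(X)$ if and only if $Q$ is balanced.*

*Proof.* Suppose that $Q$ is not balanced. The matrix $M=M(Q)$ is a Stieltjes matrix, so $d=M^{-1}\mathbf 1$ is positive. For every $\delta$,
$$\delta'Q\delta-2\cdot\mathbf 1'|\delta|+\mathbf 1'd=\big(\delta'Q\delta-|\delta|'M|\delta|\big)+(|\delta|-d)'M(|\delta|-d).$$
Both terms on the right are nonnegative. If both vanished, the signs of $\delta$ would balance $Q$. The expression is coercive, so its minimum $\gamma$ is positive.

On $X$, the vector $\delta=y-d$ satisfies $|\delta_i|\ge\delta_i+2d_i(1-x_i)$. Hence the inequality
$$t-2d'Qy+d'Qd\ \ge\ \gamma-\mathbf 1'd+2\sum_{i\in N}\big(y_i-d_i+2d_i(1-x_i)\big)$$
is valid for $X$. Taking $u=2d$ and $v=0$ shows that $(\frac12\mathbf 1,\,d,\,d'Qd+\mathbf 1'd)\in R$. This point violates the inequality by $\gamma$. $\square$

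The relaxation is also at least as strong as any splitting of $Q$ into balanced pieces, including splittings into $2\times2$ blocks.

**Proposition 6.** *Let $Q=\sum_rQ^r$, where each $Q^r\succeq0$ is balanced, and let $X^r$ be the set $X$ for $Q^r$. Then $Q$ is an H-matrix. For every point $(x,y,t)$ of the relaxation given by (7), there are $t_r$ with $\sum_rt_r\le t$ and $(x,y,t_r)\in\operatorname{conv}(X^r)$.*

*Proof.* Each $Q^r$ is an H-matrix, hence so is $Q$. The points with the stated property form a convex set, which is closed because every $t_r$ is nonnegative. It thus suffices to consider a point of $\tilde X$.

Replacing $(\sigma,\tau,u,v)$ by $(\sigma\vee\tau,\sigma\wedge\tau,u\vee v,u\wedge v)$ preserves $x$ and $y$ and does not increase (7). So we may assume $u\ge v$. Since $M(Q)\ge\sum_rM(Q^r)$ entrywise, we get $F(u,v)\ge\sum_rF^r(u,v)$, where $F^r$ is (7) for $Q^r$. Take $t_r=F^r(u,v)$ and apply Proposition 3. $\square$

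**3.3. General convex quadratic functions.** Let $f(y)=y'Qy$. Suppose that $P$ is an H-matrix and $k$ is a positive integer such that
$$P\preceq Q\preceq kP.\tag{8}$$
Every $Q\succ0$ satisfies (8) with $P$ a multiple of the identity and $k$ its condition number, rounded up. Allowing general H-matrices can reduce $k$ by an arbitrarily large factor.

Let $X_P$ and $R_P$ be the set and the relaxation for $y'Py$, and define
$$R_Q=\{(x,y,t):(x,\,y,\,t-y'(Q-P)y)\in R_P\}.$$

**Theorem 3.** *Under (8), $R_Q$ is a $2k$-relaxation. If $P$ is balanced, it is a $k$-relaxation.*

*Proof.* The set $R_Q$ is closed and contains $X$. It is convex because $Q-P\succeq0$ and $R_P$ is closed under increasing $t$. By Theorem 1(iii) and Proposition 3, it remains to show that
$$(x,y,t)\in\operatorname{conv}(X_P)\ \Longrightarrow\ (kx\wedge\mathbf 1,\ y,\ t+y'(Q-P)y)\in\operatorname{conv}(X).$$
By continuity, we may assume that $(x,y,t)$ is the mean of a finitely supported random point $(\xi,\eta,\zeta)$ of $X_P$.

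We use Maurey's averaging argument [24]. Draw $k$ independent copies of this point. Let $\bar\eta$ be the average of the copies of $\eta$, and let $\bar\xi$ be the componentwise maximum of the copies of $\xi$. Then $(\bar\xi,\bar\eta,\bar\eta'Q\bar\eta)\in X$, with $\mathbb E\bar\eta=y$ and $\mathbb E\bar\xi\le kx\wedge\mathbf 1$. Moreover,
$$\begin{aligned}\mathbb E\,\bar\eta'Q\bar\eta&=y'Qy+\tfrac1k\,\mathbb E(\eta-y)'Q(\eta-y)\\&\le y'Qy+\mathbb E\,\eta'P\eta-y'Py\ \le\ t+y'(Q-P)y.\end{aligned}$$
The claim follows from (1). $\square$

If $Y$ is a cone, the loss can be moved from $x$ to $t$: every point $(x,y,t)$ of a $\lambda$-relaxation for $y'Qy$ satisfies $(x,y,\lambda t)\in\operatorname{conv}(X)$. Indeed, homogeneity gives $(\lambda x\wedge\mathbf 1,\lambda y,\lambda^2t)\in\operatorname{conv}(X)$. It remains to combine this point, with weight $1/\lambda$, with the origin and to apply (1).

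## 4. LIMITS OF APPROXIMATION

**4.1. The factor two.** The analysis of $R$ is tight for three variables. Let $Y=\mathbb R^3$ and $Q=I+\mathbf 1\mathbf 1'$, so that $M(Q)\succeq0$ and $M(Q)\mathbf 1=0$. With $m=\frac12\mathbf 1$, taking $u=\mathbf 1$ and $v=0$ shows that $(m,m,3)\in R$. On $X$ we have
$$t-2m'Qy+3\ge(y-m)'Q(y-m)\ge\tfrac14\sum_i(1-x_i).$$
Hence $(x,m,3)\in\operatorname{conv}(X)$ forces $x=\mathbf 1$.

For the whole class, no tractable relaxation is likely to do better.

**Proposition 7.** *Assume the Unique Games Conjecture and P $\ne$ NP, and let $\lambda<2$. There is no family of $\lambda$-relaxations with polynomial-time linear optimization for the functions*
$$f(y)=n\sum_{ij\in\mathcal E}\max\{0,\,1-y_i-y_j\}^2,\qquad Y=[0,1]^N,$$
*where $(N,\mathcal E)$ is a graph. All these functions have covers.*

*Proof.* Covers exist by Section 3.1. Let $\kappa$ be the vertex cover number of the graph. If the support of $x$ is a vertex cover, then $y=x$ gives $f(y)=0$. Otherwise $f(y)\ge n$. So the minimum of $\mathbf 1'x+t$ over $X$ is $\kappa$.

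Since $t\ge0$ on $\operatorname{conv}(X)$, the minimum over any $\lambda$-relaxation lies in $[\kappa/\lambda,\kappa]$. Under the conjecture, approximating $\kappa$ within any constant less than 2 is NP-hard [18]. $\square$

These functions are not quadratic. We do not know whether a different tractable relaxation beats the factor 2 for all H-matrices.

**4.2. A dichotomy for quadratic terms.** Fix a finite set $\Gamma$ of rational positive semidefinite matrices. An instance of $\mathrm{SP}(\Gamma)$ asks to minimize, over $y\in\mathbb R^N$,
$$\sum_{i\in N}a_i[y_i\ne0]+q(y),\qquad q(y)=\sum_rw_r\,(z^r)'Q^rz^r.$$
Here $a\ge0$, $w\ge0$ and $Q^r\in\Gamma$. Each entry of $z^r$ has the form $cy_i+e$ for some $i$, and all data are rational.

**Theorem 4.** *If the range of every matrix in $\Gamma$ is spanned by vectors with at most two nonzero entries, then $\mathrm{SP}(\Gamma)$ has a polynomial-time constant-factor approximation algorithm. Otherwise, approximating $\mathrm{SP}(\Gamma)$ within any constant factor is NP-hard.*

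*Proof.* Suppose the condition holds. For $Q\in\Gamma$, choose a finite spanning set of its range that consists of rational vectors $c$ with at most two nonzero entries. The matrix $\sum cc'$ has the same range as $Q$. Hence a positive rational multiple $P$ of it satisfies $P\preceq Q\preceq kP$, where $k$ depends only on $\Gamma$.

Replacing each $Q^r$ by its matrix $P$ gives a function $p$ with $0\le p\le q\le kp$. This function is a sum of squares of affine forms in at most two variables, so its quadratic part is an H-matrix. Corollary 1, applied to $kp$, finds in polynomial time a solution of cost at most
$$2\sum_ia_i[y_i^*\ne0]+kp(y^*)$$
for an optimal $y^*$. This is at most $\max\{2,k\}$ times the optimal value.

Now suppose the condition fails for some $Q\in\Gamma$. A subspace is spanned by its nonzero vectors of inclusion-minimal support. So the range of $Q$ contains such a vector $c$ whose support $J$ has at least three elements, and $c$ may be taken rational. By minimality, the vectors of the range supported in $J$ are the multiples of $c$. Hence the projection of $\ker Q$ onto the coordinates in $J$ is the hyperplane $c'z=0$.

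Minimizing $z'Qz$ over the coordinates outside $J$ gives a positive semidefinite form whose kernel is this hyperplane. It therefore equals $\rho\,(c'z)^2$ for some rational $\rho>0$. Use new variables of zero cost for the coordinates outside $J$. Rescale three coordinates in $J$, and set the remaining ones to zero. In this way $\mathrm{SP}(\Gamma)$ expresses any positive rational multiple of $(s_1+s_2-s_3)^2$, where each $s_j$ is a variable or a constant.

We finish with a standard reduction, as in [1, 2]. For every integer $\gamma>1$, it is NP-hard to distinguish the following two cases [6], see also [2]:

- the ground set of a given set system is partitioned by at most $K$ of its sets;
- every cover of the ground set uses at least $\gamma K$ sets.

Given a system of $m$ sets that covers its ground set, introduce a variable $y_j$ of unit cost for each set. For each element, contained in the sets $j_1,\dots,j_h$, add the terms
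$$\gamma Km\sum_{l=1}^h(s_{l-1}+y_{j_l}-s_l)^2.$$
Here $s_0=0$, $s_h=1$, and $s_1,\dots,s_{h-1}$ are new variables of zero cost.

In the first case, the indicator vector of the partition makes all these terms vanish for suitable $s$. The optimal value is then at most $K$.

In the second case, consider any solution. If the support of $y$ is a cover, it costs at least $\gamma K$. Otherwise some element has $y_{j_1}=\dots=y_{j_h}=0$. Its $h\le m$ residuals then sum to $-1$, so its terms cost at least $\gamma Km/h\ge\gamma K$. Since $\gamma$ is arbitrary, the proof is complete. $\square$
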